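# The Limits of Word Lists in Class-wise Adversarial Rationalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise adversarial rationalization (CAR) trains a generator to select evidence for a class while an opponent imitates it using text from other classes. Its theoretical guarantee says that, for two classes and independent words, an optimal word-by-word generator uses a fixed list of words. The guarantee rests on a convexity assumption, which we show fails for both payoffs it was asserted for. We then determine how much of the conclusion survives. It holds for the logarithmic payoff, but fails for every sublogarithmic payoff, including the linear one used in the CAR experiments. For the linear payoff and a class of prior $1/K$, the worst-case factor by which lists lose class-wise mutual information is $K\exp\big(-(1+o(1))\sqrt{2\ln K\ln\ln K}\big)$. With three classes, the conclusion fails for every smooth, strictly admissible payoff. Finally, if the opponent may read the whole text, a list with two extra words has at most twice the optimal loss, for any text distribution and any number of classes. The factor two cannot be improved.

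## 1 Introduction

A rationale is a small part of a text that is offered as the reason for a prediction. Rationale generators often keep each word with some probability, subject to a sparsity constraint [1, 2]. A generator is much easier to interpret when these probabilities are zero or one. It is then a list of words, which can be read and compared with domain knowledge.

Chang, Zhang, Yu and Jaakkola [1] give a guarantee of this kind for their CAR game. In a two-class bag-of-words model, their Theorem 1 says that the optimal factual generator uses a list, up to one partially selected word, and relates this list to *class-wise mutual information*. The proof assumes that the generator's payoff is jointly convex in its selection probabilities. Their appendix asserts this for the logarithmic and linear payoffs, and leaves a multi-class guarantee as future work.

We ask how far this guarantee can be extended. As in the theory of [1], the factual generator moves first and selects words independently. We obtain three results.

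* **Exact optimality.** For two classes and independent words, lists are optimal under the logarithmic payoff. Among power payoffs, the logarithm is exactly where this stops being true. With three classes, no admissible payoff makes lists always optimal.
* **Information.** For two classes, independent words and the linear payoff, the best list can retain only a $K^{-1+o(1)}$ fraction of the optimal information about a class of prior $1/K$. We prove matching bounds, including the constant in the second-order term.
* **Loss.** Against an opponent that may read the whole text, two extra words bring a list within a factor of two of the optimal loss. This needs no independence in the text and allows any number of classes. We also find the asymptotically exact trade-off between extra length and loss.

## 2 Related Work

Two lines of research are relevant. The first studies guarantees for selected features. Cooperative selectors maximize the information that a rationale carries about the label [2, 3]. CAR [1] adds an adversary, and Merlin–Arthur classifiers [4] derive interpretability guarantees from a related game. For conditionally independent features, Shannon information is submodular, which yields a $1-1/e$ approximation to the best subset [5]. Sparse naive Bayes has a nearly tight convex relaxation [6]. These objectives differ from the value of the CAR game. We know of no earlier bound on the gap between lists and randomized generators in that game, other than the conditional theorem of [1].

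The second line studies rounding. Our proof for the logarithmic payoff uses the exchange step of pipage rounding [7, 8]. Our examples use the fact that spreading a fixed mean over many Bernoulli variables can enlarge a tail probability, which goes back to Hoeffding [9]. The factor of two comes from independent rounding and a median estimate in the spirit of [10, 11]. The independence of the opponent's best response from the payoff is an instance of a phenomenon known in polymatroid optimization [12].

## 3 Word Lists in Class-wise Rationalization

Texts and rationales are subsets of a vocabulary $\{1,\dots,N\}$. We write $\sigma(x)=1/(1+e^{-x})$, and $\Phi$ denotes the standard normal distribution function. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 3.1 Problem Formulation

We explain class $0$, whose prior is $\pi\in(0,1)$. All other classes are pooled, as in appendix A.4 of [1]. Word $i$ occurs with probability $P_i$ in class $0$ and $Q_i$ in the pooled text. We call $(P_i,Q_i)$ its *type*. The *binary bag-of-words model* has two classes, with words independent within each class.

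A factual generator is a vector $\theta\in[0,1]^N$. It keeps each word $i$ of the text independently with probability $\theta_i$. Its *length* is the expected rationale size $\sum_i\theta_iP_i$, and $p=p_\theta$ denotes the law of its rationale in class $0$. We call $\theta$ a *list* if at most one coordinate lies strictly between $0$ and $1$. This is the form of solution in Theorem 1.2 of [1].

The counterfactual generator maps each pooled text to a possibly random subset of it. The resulting laws $\nu$ form a compact convex set $\mathcal N$.

### 3.2 The Value of a Generator

Given $p$ and $\nu$, the optimal discriminator is
$$d(z)=\frac{\pi p(z)}{m(z)},\qquad m=\pi p+(1-\pi)\nu,$$
where we set $d(z)=0$ if $p(z)=0$.

A payoff $h\in C^2(0,1]$ is *admissible* if $h'>0$, $(xh(x))''>0$, and $xh(x)\to0$ as $x\to0$. This is a smooth and strict version of condition (3) in [1]. It includes $h(x)=\ln x$ and $h(x)=x$. The value and the loss of $\theta$ are
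$$V(\theta)=\min_{\nu\in\mathcal N}\mathbb E_{Z\sim p}\,h(d(Z)),\qquad L(\theta)=h(1)-V(\theta)\ge0. \tag{1}$$

In the binary bag-of-words model, Lemma 1.1 shows that the minimum is attained by the product law with marginals $\min\{\theta_iP_i,Q_i\}$. Thus $V$ is exactly the objective in equation (17) of [1].

For the linear payoff, define
$$J(\theta)=\frac{V(\theta)}{\pi}-1=\mathbb E_{Z\sim p}\frac{p(Z)}{m(Z)}-1. \tag{2}$$
In the binary bag-of-words model, on a fixed set of words with $P_i>Q_i$, this is the class-wise mutual information in equation (8) of [1], shifted to vanish on the empty set.

We write $L^*(\alpha)$ and $J^*(\alpha)$ for the best loss and information among generators of length at most $\alpha$. We write $L_{\rm list}(\alpha)$ and $J_{\rm list}(\alpha)$ for the best among lists.

### 3.3 Why Can Randomness Help?

Suppose that two words convince the discriminator together, but neither does alone. With a budget of one word, a list never shows both. A generator that keeps each with probability $1/2$ shows both a quarter of the time.

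This can happen with independent words and balanced classes. Take $h(x)=x$ and $\pi=1/2$, so that
$$L=\sum_z\frac{p(z)\nu(z)}{p(z)+\nu(z)}. \tag{3}$$
Let $\eta=10^{-4}$, $\gamma=10^{-6}$ and $\alpha=2-\gamma$. There is one *cue* word of type $(1-\gamma,0)$, and there are two ordinary words of type $(1,\eta)$. Only rationales without the cue contribute to (3). The generator $(1,\frac12,\frac12)$ therefore has loss at most $3\gamma/4+\eta^2=0.76\gamma$.

Up to exchanging the ordinary words, every feasible list is coordinatewise at most $(1,1,0)$ or $(0,1,1-\gamma)$. For both of these, the rationale consisting of the first ordinary word has $p(z)=\gamma$ and $\nu(z)\ge\eta(1-\eta)$. Selecting less cannot reduce the loss (Lemma 1.1), so every list has loss above $0.99\gamma$.

The convexity assumption of [1] can also be tested directly. Take balanced classes, two words of type $(1,0)$, and $\theta=(t,t)$. With $y=(1-t)^2$, the linear loss is $y/(1+y)$ and the logarithmic loss is $y\ln(1+1/y)$. Both are positive for $t<1$ and have zero value and zero derivative at $t=1$. Neither is concave, so the assumption fails for both payoffs.

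### 3.4 Optimality and Information Analysis

Our first theorem replaces that assumption by conditions on $h$ alone.

**Theorem 1.** *Let $h$ be admissible.*

**(1)** *If $u_h(x)=x(1-x)^2(xh(x))''$ is nonincreasing on $(0,1)$, then every binary bag-of-words instance has an optimal generator that is a list, for every prior and budget.*

**(2)** *If $|h(x)|=o(\ln(1/x))$ as $x\to0$, then for some prior and budget there is a binary bag-of-words instance with two words in which no list is optimal.*

**(3)** *There is an instance with three equiprobable classes and two conditionally independent words in which every feasible list has the value $h(\pi)$ of the empty rationale, while some feasible generator has a larger value.*

For the power payoffs $h(x)=(x^a-1)/a$ with $a>-1$, where $a=0$ means $\ln x$, we have $u_h(x)=(1+a)x^a(1-x)^2$. Hence lists are always optimal in the binary bag-of-words model if and only if $a\le0$.

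The next theorem measures the failure for the linear payoff. It also describes $K$ equiprobable classes when the other $K-1$ classes share one product distribution.

**Theorem 2.** *Consider the binary bag-of-words model with $h(x)=x$ and $\pi=1/K$, and let $K\to\infty$.*

**(1)** *Over all instances and budgets with $J^*(\alpha)>0$,*
$$\sup\frac{J^*(\alpha)}{J_{\rm list}(\alpha)}=K\exp\Big(-(1+o(1))\sqrt{2\ln K\,\ln\ln K}\Big).$$

**(2)** *If $1\le B=o(\ln K/\ln\ln K)$, some instances have $J^*(1)/J_{\rm list}(B)\ge K^{1-o(1)}$. If $B=3\ln K/\ln\ln K$ and $K$ is large, every instance satisfies $J_{\rm list}(B\alpha)\ge J^*(\alpha)-1/K$ for all $\alpha\ge1$.*

Thus making lists longer by a constant factor does not close the gap. In the worst case they must be longer by a factor of order $\ln K/\ln\ln K$.

### 3.5 Coping with Dependence and Multiple Classes

When performance is measured by loss, a guarantee survives in full generality.

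**Theorem 3.**

**(1)** *For every admissible payoff, text distribution, number of classes and budget,*
$$L_{\rm list}(\alpha+2)\le2L^*(\alpha).$$
*Moreover, for $\alpha,b\ge2$,*
$$L_{\rm list}(\alpha+b)\le\Big(\frac1{\Phi(b/\sqrt\alpha)}+O(\alpha^{-1/6})\Big)L^*(\alpha).$$
*The lists can be taken to have no fractional coordinate.*

**(2)** *For every $\alpha\ge2$ and $b\ge0$, there are instances with*
$$\frac{L_{\rm list}(\alpha+b)}{L^*(\alpha)}\ge\frac1{\Phi(b/\sqrt\alpha)}-O(\alpha^{-1/2}).$$
*They exist for the linear payoff with two balanced classes, and for the logarithmic payoff with many equiprobable classes. In both cases the words are independent within each class.*

In particular, the factor two cannot be improved even with $o(\sqrt\alpha)$ extra words. Outside the binary bag-of-words model, part (1) uses the counterfactual generator's freedom to read the whole text. The balanced examples in part (2) have small absolute losses, so the separation there is multiplicative.

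## 4 Conclusion

In the binary bag-of-words model, the word-list description of CAR is correct for the logarithmic payoff. For the linear payoff it can lose almost all of the class-wise information about a rare class. What extends to dependent text and many classes is a sharp factor of two in loss, at the price of two extra words. We do not know whether those two words can be removed. Our results concern optimal play and do not address convergence of training.

## References

[1] S. Chang, Y. Zhang, M. Yu, T. Jaakkola. A game theoretic approach to class-wise selective rationalization. NeurIPS, 2019. arXiv:1910.12853.

[2] T. Lei, R. Barzilay, T. Jaakkola. Rationalizing neural predictions. EMNLP, 2016.

[3] J. Chen, L. Song, M. Wainwright, M. Jordan. Learning to explain: an information-theoretic perspective on model interpretation. ICML, 2018.

[4] S. Wäldchen et al. Interpretability guarantees with Merlin-Arthur classifiers. arXiv:2206.00759.

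[5] A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.

[6] A. Askari, A. d'Aspremont, L. El Ghaoui. Naive feature selection: a nearly tight convex relaxation for sparse naive Bayes. Mathematics of Operations Research. doi:10.1287/moor.2023.1356.

[7] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. Journal of Combinatorial Optimization, 2004.

[8] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM Journal on Computing, 2011.

[9] W. Hoeffding. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics, 1956.

[10] K. Jogdeo, S. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Annals of Mathematical Statistics, 1968.

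[11] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM Journal on Computing, 2006.

[12] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research, 1980.

[13] I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 2010.

## A Proofs

Throughout, $p_i=\theta_iP_i$. In these coordinates the feasible generators form the polytope $\{0\le p_i\le P_i,\ \sum_ip_i\le\alpha\}$. All of its vertices are lists.

### A.1 Proof of Theorem 1

We begin with the basic properties of (1).

**Lemma 1.1.** *Let $h$ be admissible.*

**(a)** *A counterfactual generator attains the minimum in (1) if and only if it sends almost every text to a subset maximizing the resulting $d$. The same condition characterizes optimality for the counterfactual payoffs $x$ and $-\ln(1-x)$ of [1].*

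**(b)** *In the binary bag-of-words model, the product law with marginals $\min\{p_i,Q_i\}$ is a minimizer. Words with $p_i\le Q_i$ can be dropped without changing $V$.*

**(c)** *$V$ is nondecreasing and convex in each $\theta_i$. Consequently, for independent $\xi_i\sim{\rm Bernoulli}(\theta_i)$,*
$$V(\theta)\le\mathbb E\,V(\xi). \tag{4}$$

**(d)** *$V(\theta)\ge h(\pi)$, with equality if and only if $p\in\mathcal N$.*

*Proof.* The objective is $\sum_zW(p(z),\nu(z))$, where
$$W(a,c)=\frac m\pi\,d\,h(d),\qquad m=\pi a+(1-\pi)c,\quad d=\frac{\pi a}m.$$
As a perspective of the convex function $xh(x)$, the function $W$ is jointly convex and homogeneous of degree one. It is also continuous.

(a) We have $\partial_cW=-\frac{1-\pi}\pi d^2h'(d)$, interpreted as $0$ when $a=0$. This is strictly decreasing in $d$, because $h'>0$ and $(d^2h')'=d\,(dh)''>0$. The stated condition is therefore the first-order optimality condition of a convex program. For the two counterfactual payoffs, the corresponding derivatives are $d^2$ and $-\ln(1-d)-d$. Both increase strictly with $d$, so these concave maximization problems have the same optimality condition.

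(b) Keep every word with $p_i>Q_i$, and thin every other word to frequency $p_i$. Including a word of the first kind can only increase $d$. A word of the second kind has no effect on $d$ unless $p_i\in\{0,1\}$, in which case the generator already makes the right choice. So (a) applies. Words of the second kind contribute the same factor to $p$ and $\nu$, and sum out by homogeneity.

(c) The law $p_\theta$ is affine in each $\theta_i$. Minimizing a jointly convex function over the convex set $\mathcal N$ preserves convexity. Applying Jensen's inequality one coordinate at a time gives (4).

If $\theta\le\theta'$, apply the same further thinning, with probabilities $\theta_i/\theta'_i$, to $p_{\theta'}$ and to its best response. This produces $p_\theta$ and a member of $\mathcal N$. Since $W$ is homogeneous and subadditive, the objective does not increase.

(d) The objective equals $\pi^{-1}\mathbb E_m[d\,h(d)]$, and $\mathbb E_md=\pi$. Apply the strict form of Jensen's inequality at a minimizer. □

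Define
$$g(x)=h(\sigma(x))+\sigma(x)(1-\sigma(x))\,h'(\sigma(x)).$$
For $a,c>0$ and $x=\ln\frac{\pi a}{(1-\pi)c}$, differentiation gives
$$\partial_aW=g(x),\qquad \partial_a^2W=\frac{g'(x)}a,\qquad g'(x)=u_h(\sigma(x))>0.$$

**Lemma 1.2. (Exchanging length between two words)** *In the binary bag-of-words model, suppose that every selected word satisfies $0<Q_l<p_l<1$. Let $w_l=\ln\frac{p_l(1-Q_l)}{(1-p_l)Q_l}>0$. Along the path $(p_i+\tau,p_j-\tau)$,*
$$V''(0)=\sum_zg'(x_z)\frac{\dot p(z)^2}{p(z)}-2\,\mathbb E\big[g(x+w_i+w_j)-g(x+w_i)-g(x+w_j)+g(x)\big]. \tag{5}$$
*Here $x_z$ is the logit of $d(z)$. The expectation is over the other words under $p$, and $x$ is the logit when $i$ and $j$ are both absent.*

*Proof.* By Lemma 1.1(b), $\nu$ is constant near $\tau=0$. The chain rule gives the first sum in (5) plus $\sum_zg(x_z)\ddot p(z)$. The quantity $\ddot p(z)$ equals the probability of the other coordinates of $z$, multiplied by $2$ if $z$ contains exactly one of $i,j$ and by $-2$ otherwise. □

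*Proof of part (1).* First suppose that all $Q_i>0$ and all $P_i<1$. Take an optimal generator and drop the words with $p_i\le Q_i$. Suppose that two fractional coordinates remain. The hypothesis on $u_h$ makes $g$ concave, so the bracket in (5) is nonpositive. The first sum is positive. Hence $V''(0)>0$ along a path that is feasible in both directions, contradicting optimality.

In general, replace $P_i$ by $\min\{P_i,1-1/n\}$ and $Q_i$ by $\max\{Q_i,1/n\}$. An optimal $\theta$ for the original instance stays feasible. By Lemma 1.1(b), $V$ is continuous in $(\theta,P,Q)$. Lists form a closed set, so a limit point of optimal lists for the perturbed instances is an optimal list for the original one. □

*Proof of part (2).* We first find $x\in\mathbb R$ and $w>0$ such that
$$g(x+w)-2g(x)+g(x-w)>4g'(x). \tag{6}$$
Let $F(y)=g(0)-g(-y)$ for $y>0$. This function is positive and increasing. Since $g\ge h\circ\sigma$, the hypothesis gives $F(y)=o(y)$. We may therefore choose $Y\ge16$ maximizing $F(y)/y$ on $[16,\infty)$.

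If (6) never holds, taking $x=-y$ and $w=y$ gives $2F(y)-F(2y)\le4F'(y)$. Integrate this against $y^{-2}$ from $Y$ to $Y'$, and let $Y'\to\infty$. The terms at $Y'$ vanish because $F(y)=o(y)$. Integrating by parts on the right, we obtain
$$\frac{F(Y)}Y\le2\int_Y^{2Y}\frac{F(y)}{y^2}\,dy\le8\int_Y^\infty\frac{F(y)}{y^3}\,dy\le\frac8Y\cdot\frac{F(Y)}Y.$$
This is a contradiction, so (6) holds for some $x,w$.

Take two words of type $(\frac12+\epsilon,\sigma(-w))$ and let $\alpha=1$. At $p_1=p_2=\frac12$ we have $w_1=w_2=w$. Choose the prior so that a one-word rationale has logit $x$ at this point. Along the exchange path, symmetry gives $V'(0)=0$, and (5) gives
$$V''(0)=8g'(x)-2\big[g(x+w)-2g(x)+g(x-w)\big]<0.$$
For small $\epsilon$, the midpoint thus beats both endpoints $(\frac12\pm\epsilon,\frac12\mp\epsilon)$. Every feasible list is coordinatewise below one of these endpoints. Lemma 1.1(c) completes the proof. □

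*Proof of part (3).* In class $0$, let each of two words occur independently with probability $1/2$. Let the text of class $1$ always be $\{1\}$, and that of class $2$ always be $\{2\}$. Take $\alpha=1/2$.

A feasible list uses at most one word. That word has frequency $1/2$ in the pooled text as well, so the opponent matches $p$ by applying the same list. The generator $\theta=(\frac12,\frac12)$ is also feasible. It outputs $\{1,2\}$ with probability $1/16$, which the opponent can never do. Both claims follow from Lemma 1.1(d). □

### A.2 Proof of Theorem 2

Write $\Lambda=\ln K$ and assume that $K$ is large. From (2) we have $0\le J\le K$ and $J=(1-\pi)^2\sum_z(p-\nu)^2/m$. Therefore
$$\frac14\sum_z\frac{(p-\nu)^2}m\le J\le\sum_z\frac{(p-\nu)^2}m. \tag{7}$$

We start with the upper bound in part (1). The plan is to use lists to control the likelihood ratios of individual words, and then to bound a moment of the likelihood ratio of the whole rationale.

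Fix a feasible $\theta$, drop the words with $p_i\le Q_i$, and set
$$r_i=p_i/Q_i\in(1,\infty],\qquad M=J_{\rm list}(\alpha),\qquad R=200(1+M).$$
If $R>K$, then $J(\theta)\le K\le400M$ and we are done. Assume from now on that $R\le K$.

**Lemma 2.1. (Words with large ratios)** *For $R\le y\le K$,*
$$\sum_{i:\,r_i>y}p_i\le\frac{384M}y.$$

*Proof.* Call the sum $\lambda$ and assume $\lambda>0$. Fill these words to their capacities $P_i$, one at a time, until the length is exactly $\lambda$. This gives a feasible list with marginals $v_i$. If its last word $j$ has $v_j<p_j$, modify it as follows. When $v_j\le\lambda/2$, drop $j$. Otherwise use $j$ alone, with marginal $p_j$.

We now have a feasible list of length at least $\lambda/2$, each of whose words satisfies $v_i\ge p_i>yQ_i$. If its length exceeds $2$, delete words until the length lies in $(1,2]$. The final length $\ell$ satisfies $\min\{\lambda/2,1\}\le\ell\le2$.

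Let $a$ and $c$ be the factual and counterfactual probabilities of a nonempty rationale for this list. Then
$$a\ge1-e^{-\ell}\ge\ell/3,\qquad c\le\ell/y\le3a/y\le a/2.$$
Since $\pi\le1/y$, inequality (7) and Cauchy–Schwarz give
$$M\ge\frac14\cdot\frac{(a-c)^2}{\pi a+c}\ge\frac{ay}{64}\ge\frac{\ell y}{192}.$$
As $y>200M$, this forces $\ell<1$. Hence $\lambda\le2\ell\le384M/y$. □

For each remaining word, define
$$\delta=\frac1{\ln R}\le\frac15,\qquad A_i(x)=x^{1-\delta}Q_i^\delta+(1-x)^{1-\delta}(1-Q_i)^\delta.$$

**Lemma 2.2. (Total divergence)** *We have $\sum_i(1-A_i(p_i))=O(M/R)$.*

*Proof.* Set $D_i(x)=-\ln A_i(x)$ for $x\ge Q_i$, and $D_i(x)=0$ otherwise. The function $A_i$ is concave and has maximum $1$ at $Q_i$, so $D_i$ is convex. The sum of the $D_i$ is therefore maximized at a vertex of the feasible polytope.

Let $v$ and $\nu_v$ be the factual and counterfactual laws of that list, and put $A=\sum_zv^{1-\delta}\nu_v^\delta$. Since both laws are products,
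$$\sum_i(1-A_i(p_i))\le\sum_iD_i(p_i)\le-\ln A\le\frac{1-A}A. \tag{8}$$

Let $t=v/\nu_v$. By (2) and $R\le K$,
$$1+M\ge\mathbb E_v\frac1{\pi+(1-\pi)/t}\ge\frac R2\Pr_v[t>R].$$
Thus $\Pr_v[t>R]\le1/100$, and $A=\mathbb E_v\,t^{-\delta}\ge0.99/e>1/3$.

Next, for $a,c\ge0$,
$$(1-\delta)a+\delta c-a^{1-\delta}c^\delta\le(\sqrt a-\sqrt c)^2\le\frac{(a-c)^2}{\pi a+(1-\pi)c}.$$
To see the first inequality, add the nonnegative expression obtained by exchanging $a$ and $c$ on the left, and apply the AM–GM inequality. Summing over $z$ and using (7) gives $1-A\le4M$. The right side of (8) is therefore at most $3\min\{1,4M\}=O(M/R)$. □

*Proof of the upper bound in part (1).* Put
$$\kappa=\frac{\sqrt\Lambda}{\ln\Lambda},\qquad s=\min\Big\{\frac12,\frac{\ln\kappa}{\ln R}\Big\}.$$
Then $R^s\le\kappa$, $s/\delta\le\ln\kappa$ and $1/s\le\Lambda$. We compare three functions on $[0,\infty)$, each with zero value and zero derivative at $t=1$:
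$$\varphi(t)=(1-\delta)t+\delta-t^{1-\delta},\qquad \chi(t)=t^{1+s}-1-(1+s)(t-1),\qquad \psi(t)=\frac{(t-1)^2}{\pi t+1-\pi}.$$
Their second derivatives are, respectively,
$$\delta(1-\delta)t^{-1-\delta},\qquad s(1+s)t^{s-1},\qquad 2(\pi t+1-\pi)^{-3}.$$
We have $R^\delta=e$ and $\pi t+1-\pi\ge\max\{\frac12,t/K\}$. Comparing second derivatives and integrating twice from $1$ gives
$$\chi\le2e\kappa\ln\kappa\cdot\varphi\ \text{ on }[0,R],\qquad \psi\le\frac{16K^{1-s}}s\,\chi\ \text{ on }[0,\infty). \tag{9}$$

Let $\theta'$ be $\theta$ with the words having $r_i>K$ removed. For each word of $\theta'$, let $t_i$ be its likelihood ratio. It equals $r_i$ when the word is present and is less than $1$ otherwise. Expectations below are under the counterfactual law, so the $t_i$ are independent with mean $1$.

If $r_i\le R$, we use (9), the identity $\mathbb E\varphi(t_i)=1-A_i(p_i)$, and Lemma 2.2. They give
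$$\sum_{r_i\le R}\mathbb E\chi(t_i)=O\Big(\frac MR\kappa\ln\kappa\Big).$$
If $R<r_i\le K$, we use $\mathbb E\chi(t_i)=\mathbb Et_i^{1+s}-1\le p_ir_i^s$. Grouping the ratios dyadically, Lemma 2.1 and $s\le1/2$ give
$$\sum_{R<r_i\le K}\mathbb E\chi(t_i)\le\sum_{j\ge0}\frac{384M}{2^jR}(2^{j+1}R)^s=O\Big(\frac MR\kappa\Big).$$
The total $X=\sum_i\mathbb E\chi(t_i)$ is therefore $O(\sqrt\Lambda\,M/R)$, where $M/R\le1$. By independence,
$$\mathbb E\chi\Big(\prod_it_i\Big)=\prod_i\big(1+\mathbb E\chi(t_i)\big)-1\le Xe^X.$$
Combining this with (7) and (9),
$$J(\theta')\le\mathbb E\psi\Big(\prod_it_i\Big)\le MK\exp\big(-s\Lambda-\ln R+O(\sqrt\Lambda)\big). \tag{10}$$

If $s=1/2$, the right side is at most $MK^{1/2+o(1)}$, which is below the claimed bound. Otherwise,
$$s\Lambda+\ln R=\frac{\Lambda\ln\kappa}{\ln R}+\ln R\ge2\sqrt{\Lambda\ln\kappa}=(1-o(1))\sqrt{2\Lambda\ln\Lambda}.$$

It remains to restore the removed words. By Lemma 2.1, their total length is $\lambda\le384M/K$. Under each of the two laws, none of them appears with probability at least $1-\lambda$. The linear loss is $\sum_z(1-\pi)p\nu/m$, and each summand is nondecreasing in $p$ and $\nu$ and homogeneous of degree one. Keeping only the rationales without removed words gives
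$$L(\theta)\ge(1-\lambda)L(\theta')\ge L(\theta')-\lambda.$$
Since $J=K(1-L)-1$, we get $J(\theta)\le J(\theta')+384M$. Together with (10), this proves the upper bound. □

*Proof of the lower bounds in parts (1) and (2).* Take $k$ words of type $(1,Q)$, where $Q=1/(kK^{1/k})$. The generator $\theta_i=1/k$ has length $1$. It outputs all $k$ words with probability $k^{-k}$. On this rationale $p/\nu=K$, so $p/m\ge K/2$. Hence
$$J^*(1)\ge\tfrac12Kk^{-k}-1.$$
A list of length at most $B$ uses at most $\lceil B\rceil$ words. Selecting those words fully can only increase $J$, so (2) gives
$$J_{\rm list}(B)\le Q^{-\lceil B\rceil}=\exp\big(\lceil B\rceil(\ln k+\Lambda/k)\big).$$

For $B=1$, choose $k=\lceil\sqrt{2\Lambda/\ln\Lambda}\rceil$. Both $k\ln k$ and $\Lambda/k$ equal $(\frac12+o(1))\sqrt{2\Lambda\ln\Lambda}$, which proves the lower bound in part (1).

For $1\le B=o(\Lambda/\ln\Lambda)$, choose $k=\lceil\sqrt{B\Lambda/\ln\Lambda}\rceil$. Both $k\ln k$ and $\lceil B\rceil(\ln k+\Lambda/k)$ are $o(\Lambda)$, which proves the lower bound in part (2). □

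*Proof of the upper bound in part (2).* Round an optimal $\theta$ as in (4). The length $S=\sum_iP_i\xi_i$ is a sum of independent variables in $[0,1]$, with mean at most $\alpha$. For $\alpha\ge1$ and $B=3\Lambda/\ln\Lambda$, the Chernoff bound gives
$$\Pr[S>B\alpha]\le(e/B)^{B\alpha}\le K^{-3+o(1)}\le K^{-2}.$$
Since $0\le J\le K$, inequality (4) yields $J^*(\alpha)\le J_{\rm list}(B\alpha)+1/K$. □

### A.3 Proof of Theorem 3

We use the Berry–Esseen inequality with the constant from [13]. For independent centered variables $U_i$ with total variance $\rho^2>0$,
$$\sup_x\Big|\Pr\Big[\sum_iU_i\le\rho x\Big]-\Phi(x)\Big|\le0.56\,\rho^{-3}\sum_i\mathbb E|U_i|^3.$$

*Proof of part (1).* Round an optimal $\theta$ as in (4), and let $S=\sum_iP_i\xi_i$. Losses are nonnegative, so
$$L^*(\alpha)\ge\mathbb EL(\xi)\ge\Pr[S\le\alpha+b]\cdot\min_{\xi:\,S\le\alpha+b}L(\xi). \tag{11}$$

The mean of $S$ and its variance $\rho^2$ are both at most $\alpha$. If $\rho=0$, the probability in (11) is $1$. Otherwise, since the centered summands are bounded by $1$ in absolute value, Cantelli's inequality and the Berry–Esseen inequality give
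$$\Pr[S\le\alpha+b]\ge\max\Big\{\frac{b^2}{b^2+\rho^2},\ \Phi(b/\rho)-\frac{0.56}\rho\Big\}. \tag{12}$$

Take $b=2$. If $\rho\le2$, the first term is at least $1/2$. If $\rho>2$, the second term is at least $1/2$, because $\Phi(x)\ge\frac12+0.34x$ on $[0,1]$. This proves the factor of two.

For general $b\ge2$, the probability is at least $\Phi(b/\sqrt\alpha)-\alpha^{-1/6}$, as the following cases show.

* If $b\le\alpha^{1/4}$, the lower bound $1/2$ suffices.
* If $\rho\ge\alpha^{1/6}$, use the second term of (12) and $\rho\le\sqrt\alpha$.
* Otherwise $\rho^2/b^2\le\alpha^{-1/6}$, and the first term of (12) suffices.

The probability and $\Phi(b/\sqrt\alpha)$ are both at least $1/2$. Taking reciprocals in (11) completes the proof. □

*Proof of part (2).* Let $k=\lceil\alpha+b\rceil+1$. Both constructions have $N\ge k$ ordinary words with $P_i=1$. A list of length at most $\alpha+b$ uses at most $k-1$ of them.

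**Linear payoff.** Take two balanced classes. Give each ordinary word type $(1,\eta)$, and add a cue of type $(1-\gamma,0)$, where $\gamma=\eta^{k-1/2}$. No feasible list does better than fully selecting the cue and $k-1$ ordinary words. By (3),
$$L_{\rm list}(\alpha+b)\ge\frac{\gamma\eta^{k-1}}{\gamma+\eta^{k-1}}=\frac\gamma{1+\sqrt\eta}.$$

Now select the cue fully and each ordinary word with probability $(\alpha-1)/N$. This generator has length at most $\alpha$. Let $S$ count the ordinary words it outputs. Rationales containing the cue contribute nothing to (3). Bound each other summand by $p(z)$ if $|z|<k$, and by $\nu(z)$ otherwise. This gives
$$L^*(\alpha)\le\gamma\Pr[S<k]+2^N\eta^k.$$
As $\eta\to0$ with $N$ fixed, the ratio is at least $1/\Pr[S<k]-o(1)$.

**Logarithmic payoff.** Take $K$ equiprobable classes and no cue. Each class other than $0$ has a fixed text of $k-1$ words. Each of the $n=\binom N{k-1}$ possible texts is assigned to equally many classes.

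The opponent can reproduce any fixed set of $k-1$ words with probability $1/n$. By Lemma 1.1(c),
$$L_{\rm list}(\alpha+b)\ge\ln\big(1+(K-1)/n\big).$$

Now take $\theta_i=\alpha/N$, and let $S$ be the size of its rationale. The opponent never outputs $k$ or more words, so
$$L^*(\alpha)\le\sum_{|z|<k}p(z)\ln\Big(1+\frac K{p(z)}\Big)=\Pr[S<k]\ln K+O_{N,\alpha}(1).$$
As $K\to\infty$ with $N$ fixed, the ratio is again at least $1/\Pr[S<k]-o(1)$.

Finally, let $N\to\infty$. The variable $S$ converges to a Poisson variable, with mean $\alpha-1$ in the first construction and $\alpha$ in the second. In both cases the Berry–Esseen inequality gives
$$\lim_{N\to\infty}\Pr[S<k]=\Phi(b/\sqrt\alpha)+O(\alpha^{-1/2}),$$
uniformly in $b\ge0$. Choosing $N$ large, and then $\eta$ small or $K$ large, gives the required instances. □
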